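\documentclass[aps,pre,onecolumn,floatfix]{revtex4}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\brk}{\underline{R}}
\newcommand{\ark}{\widetilde{R}}
\newcommand{\T}{^{\top}}

\begin{document}

\title{Matrix multiplication sets the limits to error-free parallel processing\\ in networks with one hidden layer}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Tasks that share representations in a neural network interfere, and graph models of this interference predict that few tasks can run at once. We ask whether the prediction binds the networks themselves, which have signed weights and distributed codes. We answer this for networks with one hidden layer, arbitrary weights and arbitrary control of each unit, when tasks are invertible linear maps between real feature vectors and must be performed without error. Let there be $N$ stimulus and $N$ response dimensions with $F$ features each, and let $\gamma\le N$ tasks be requested at random from a dense task graph, with all parameters growing as powers of $N$. We prove that performing $k$ requests on average needs, up to a factor $N^{o(1)}$, as many hidden units as there are multiplications in an optimal product of a $k\times(Nk/\gamma)$ matrix with an $(Nk/\gamma)\times F$ matrix. This many suffice when the tasks factor through a common code. The limits of graph models correspond to the schoolbook algorithm. For $F=\gamma=N$ and a common code, full multitasking takes $N^{\omega+o(1)}$ units instead of $N^3$, where $\omega\le 9/4$ is the exponent of matrix multiplication. In the same setting $N^{2+o(1)}$ units, the size of the fully shared representation, perform more than $N^{0.828}$ tasks instead of $N^{1/2+o(1)}$. At that size, a polynomial loss of capacity is unavoidable if and only if $\omega>2$.
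\end{abstract}

\maketitle

A network that uses one representation for many tasks is compact and transfers what it learns from one task to the next. The same sharing lets the stimulus of one task reach the response of another when both are attempted together. This conflict has been proposed as the reason why people can carry out so few control-dependent tasks at a time, and as a general constraint on network architectures \cite{Feng,Musslick,Petri}.

The formal support for the proposal comes from graphs. Tasks are the edges of a bipartite graph, and a set of tasks can run in parallel when it forms an induced matching. Petri et al.\ \cite{Petri} showed that this rule predicts the behavior of small trained networks. They introduced the \emph{effective} capacity, which is the expected number of tasks that can be performed out of a random request, and estimated that it grows strongly sublinearly in random graphs of fixed density. Alon et al.\ \cite{Alon1,Alon2} proved limits that hold for every graph of a given degree. In this account the remedy for interference is duplication. At one extreme lies the minimal basis set, with one representation for each stimulus dimension. At the other lies the tensor product scheme, with one for each task.

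A graph leaves out two properties of a network. Weights have signs, so crosstalk can cancel. Representations are patterns over many units, so one unit can carry a mixture of several of them. Petri et al.\ name weighted interactions as a main open direction. Behind it lies the question on which the proposal rests: how many tasks can the \emph{best} network of a given size perform at once?

Here we answer this question, up to subpolynomial factors, for error-free performance in networks with one hidden layer, when the task graph is dense and the tasks share a code. The answer is an exponent of rectangular matrix multiplication. It exceeds the capacity of graph models by a power of the network size. The proof that no network does better needs no assumption on the weights, on the control policy, or on the relation between tasks.

Several ingredients are known. A layer of multiplicative gates is a sum of rank-one tensors \cite{Memisevic}, and such a layer can implement Strassen's algorithm \cite{Strassen69,Elser}. Relay gains have been used to cancel interference between scalar signals \cite{Rankov}. The main new step is a converse. A network that serves a small part of a random request, by any means, must contain an algorithm for multiplying dense matrices. We first extract an irregular, partial matrix product from the network. We then complete it using the separation lemma from the recent proof that $\omega\le9/4$ \cite{OpenAI}. The closest earlier use of that lemma is by Li \cite{Li}, who applied it to partial and weighted matrix products, strengthening results of Sch\"onhage \cite{Schonhage} and of Cohn and Umans \cite{CohnUmans}.

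\section*{Results}

\subsection*{Effective capacity of a weighted network}

There are $N$ stimulus dimensions and $N$ response dimensions, each with $F$ real features. A stimulus is $x=(x_1,\dots,x_N)$ with $x_i\in[0,1]^F$. An \emph{environment} consists of a task structure graph $G_{TS}\subseteq[N]\times[N]$, where $[N]=\{1,\dots,N\}$, and an invertible $F\times F$ matrix $\Phi_{oi}$ for each edge $(o,i)$. The task $(o,i)$ is to produce $\Phi_{oi}x_i$ in response dimension $o$. A \emph{multitask} is a set of tasks with distinct stimulus dimensions and distinct response dimensions.

The environment has a \emph{common code} if $\Phi_{oi}=D_oE_i$ for some $F\times F$ matrices $E_i$ and $D_o$. Each stimulus is then encoded in one shared format, from which each response is decoded. Structure of this kind underlies transfer to untrained tasks in gated networks \cite{Saxe}.

A \emph{network} with $H$ hidden units has fixed input weights $v_j\in\mathbb R^{NF}$ and fixed output weights $u_j\in\mathbb R^{NF}$. The net input $y=(y_1,\dots,y_N)$ to its output layer is
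\begin{equation}\label{eq:net}
y(x)=y^0+\sum_{j=1}^{H}u_j\,\sigma_j(v_j\cdot x).
\end{equation}
A \emph{control state} specifies the bias $y^0$ and the activation functions $\sigma_j$, which may be any locally Lipschitz functions. This covers additive input from a task layer, gain modulation and on/off gating. We place no restriction on how the control state is chosen.

The network \emph{performs} a multitask $S$ if, in some control state, $y_o(x)=\Phi_{oi}x_i$ for every $(o,i)\in S$ and every stimulus $x$. The other response dimensions are unconstrained, since control can withhold them. A \emph{request} is a uniformly random set of $\gamma$ tasks. The \emph{effective capacity} is
\begin{equation}
\tilde\phi_\gamma=\mathbb E\,\max\{|S|:\ S\text{ is contained in the request and is performed}\}.
\end{equation}

The minimal basis set has $NF$ hidden units. It holds one copy of each $x_i$, wired by $\Phi_{oi}$ to every neighbor $o$ of $i$. It performs exactly the induced matchings of $G_{TS}$, so its effective capacity is the graded reward of Ref.~\cite{Petri}. The tensor product scheme holds one copy of $x_i$ for each task. It performs every multitask, and has $N^2F$ units when $G_{TS}$ is complete.

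All three theorems below refer to the following regime. Fix $0<\rho\le1$, $f\ge0$ and $0<\kappa\le g\le1$. Let $N\to\infty$ along any sequence of environments with
\begin{equation}\label{eq:regime}
M:=|G_{TS}|\ge\rho N^2,\qquad F=N^{f+o(1)},\qquad \gamma=N^{g+o(1)}\le N .
\end{equation}
A sequence of networks \emph{reaches capacity $N^\kappa$} if $\tilde\phi_\gamma\ge N^{\kappa-o(1)}$. We write $\nu=1+\kappa-g$.

\subsection*{The cost of multitasking is the cost of a matrix product}

Let $\omega(a,b,c)$ be the exponent of rectangular matrix multiplication. An optimal bilinear algorithm multiplies an $N^a\times N^b$ matrix by an $N^b\times N^c$ matrix with $N^{\omega(a,b,c)+o(1)}$ multiplications. As usual, $\omega=\omega(1,1,1)$.

\begin{theorem}\label{thm:main}
In the regime (\ref{eq:regime}), let $h=\omega(\kappa,\nu,f)$.
\begin{enumerate}
\item[(a)] In every environment, networks that reach capacity $N^\kappa$ have $H\ge N^{h-o(1)}$.
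\item[(b)] If there is a common code, networks with $H\le N^{h+o(1)}$ reach capacity $N^\kappa$. Their hidden units are linear, and control only switches them on or off.
\item[(c)] If there is a common code, the least number of hidden units with which a network performs every multitask of at most $\gamma$ tasks is $N^{\omega(g,1,f)+o(1)}$.
\end{enumerate}
\end{theorem}

The network in (b) attends to $N^\nu$ stimulus dimensions, which is just enough to receive $N^\kappa$ of the requests. Their encoded values are the rows of a matrix $X$. Routing these rows to the responses amounts to computing $CX$ for a matrix $C$ of zeros and ones. Each multiplication in a fast algorithm for $CX$ becomes a hidden unit, with one factor supplied by the stimulus and the other by control. For example, with $N=F=8$, three rounds of Strassen's algorithm give a gain-modulated network that performs every multitask with $343$ units. The tensor product scheme uses $512$.

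Part (a) is not obtained by reversing this argument. A network never has to apply a dense matrix $C$. It may choose which requests to serve, and it may send arbitrary signals to the unused responses. We show that high capacity forces many performed multitasks to share one set of response dimensions (Section S1). Among them is one from which the others branch in many places (Section S2). A rescaling isolates the first point of departure of each branch, and the resulting pieces can be assembled into a dense product (Section S3).

The proof of (a) uses only that, at a single stimulus, each served response has an invertible derivative with respect to its own stimulus dimension and zero derivative with respect to the others. The bound therefore holds even if each response may be distorted by an invertible linear map that depends on the request. Parts (a) and (b) also hold for logistic hidden units driven additively by a task layer, with arbitrarily small error in place of zero error (Section S6).

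\subsection*{Graph models correspond to the schoolbook algorithm}

The schoolbook algorithm has exponent $\kappa+\nu+f$ for the product in Theorem~\ref{thm:main}. Call a network \emph{unmixed} if each hidden unit receives input from only one stimulus dimension. The minimal basis set and the tensor product scheme are unmixed, as is every scheme obtained by duplicating representations and dividing the tasks among the copies. Call a network \emph{excitatory} if all its weights are nonnegative and all its activation functions are nondecreasing.

\begin{theorem}\label{thm:school}
In the regime (\ref{eq:regime}), unmixed networks with $N^{\kappa+\nu+f+o(1)}$ hidden units reach capacity $N^\kappa$ in every environment. They are excitatory if the $\Phi_{oi}$ are nonnegative. Conversely, reaching capacity $N^\kappa$ requires $H\ge N^{\kappa+\nu+f-o(1)}$ in each of the following cases:
\begin{enumerate}
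\item[(i)] the network is unmixed;
\item[(ii)] the network is excitatory;
\item[(iii)] $f\ge\kappa+\nu$, and the family of matrices $\Phi_{oi}$ lies outside a set of Lebesgue measure zero.
\end{enumerate}
\end{theorem}

A network can thus improve on the exponent of graph models only if it has both inhibition and units that mix stimulus dimensions. When features are numerous, it also needs tasks that are related to one another.

\subsection*{Gating the stimuli removes the dependence on the number of dimensions}

So far, all stimulus dimensions reach the hidden layer at all times. We say that a network has \emph{stimulus gating} if a control state may also replace any chosen $x_i$ by zero.

\begin{theorem}\label{thm:gate}
In the regime (\ref{eq:regime}), let $\mu=\max\{2\kappa-g,0\}$. For networks with stimulus gating, parts (a) and (b) of Theorem~\ref{thm:main} hold with
\[
h=\kappa-\mu+\omega(\mu,\mu,f).
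\]
\end{theorem}

Put $k=N^\kappa$ and $m=\max\{k^2/\gamma,1\}$. The cost is then that of $k/m$ separate products of an $m\times m$ matrix with an $m\times F$ matrix. This expression does not involve $N$. A form of the size invariance reported in Refs.~\cite{Feng,Petri} therefore holds for optimal networks with stimulus gating.

\subsection*{Capacity at the size of the shared representation}

The simulations of Ref.~\cite{Petri} use as many features per dimension as there are dimensions. The minimal basis set then has $N^2$ units, and the tensor product scheme has of order $N^3$. To evaluate the theorems in this case we use the recent bounds \cite{OpenAI,Uznanski,Amanov}
\begin{equation}\label{eq:bounds}
\omega(\kappa,\kappa,1)\le(1+\kappa/2)^2\quad(0\le\kappa\le1),\qquad \omega(\tfrac12,1,1)=2 .
\end{equation}

\begin{corollary}\label{cor}
Let $F=N$, let $|G_{TS}|\ge\rho N^2$, and suppose that there is a common code. Consider networks without stimulus gating.
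\begin{enumerate}
\item[(a)] The least number of hidden units that performs every multitask is $N^{\omega+o(1)}$.
\item[(b)] Every multitask of at most $\sqrt N$ tasks can be performed by one network with $N^{2+o(1)}$ hidden units. An unmixed or excitatory network needs $N^{5/2-o(1)}$.
\item[(c)] For $\gamma=N$, the largest capacity reached with $N^{2+o(1)}$ hidden units is $N^{\kappa_*}$, where
\[
\kappa_*=\max\{\kappa\le1:\ \omega(\kappa,\kappa,1)\le2\},\qquad 2\sqrt2-2\le\kappa_*\le\frac3\omega-\frac12 .
\]
In particular, $\kappa_*<1$ if and only if $\omega>2$. For unmixed networks the corresponding exponent is $1/2$.
\end{enumerate}
\end{corollary}

\begin{proof}
Part (a) and the first claim of (b) are Theorem~\ref{thm:main}(c) with $g=1$ and $g=1/2$. A network that performs every multitask of at most $\gamma$ tasks reaches capacity $N^g$ (Section S4). The second claim of (b) therefore follows from Theorem~\ref{thm:school} with $\kappa=g=1/2$. In (c) we have $\nu=\kappa$, so Theorems~\ref{thm:main} and \ref{thm:school} give the two exponents. The lower bound on $\kappa_*$ follows from (\ref{eq:bounds}). Symmetry, convexity and homogeneity give $\omega(\kappa,\kappa,1)\ge(2\kappa+1)\omega/3$, which is the upper bound.
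\end{proof}

\begin{table}[h]
\begin{tabular}{l|c|c|c}
Networks & $h$ for capacity $N^\kappa$ & $\kappa$ at $h=2$ & $h$ at $\kappa=1$\\ \hline
Unmixed & $1+2\kappa$ & $1/2$ & $3$\\
Arbitrary & $\le(1+\kappa/2)^2$ & $\ge2\sqrt2-2$ & $\omega\le9/4$\\
Arbitrary, with stimulus gating & $\le5/4+\kappa^2$ & $\ge\sqrt3/2$ & $\omega\le9/4$
\end{tabular}
\caption{\textbf{Optimal size $H=N^{h+o(1)}$ for $F=\gamma=N$ and a common code.} The inequalities come only from (\ref{eq:bounds}). The formula in the last row is for $\kappa\ge1/2$.}
\end{table}

A preprint of November 2026 announces that $\omega=9/4$ \cite{OpenAILower}. We have not checked that proof, and none of our theorems depends on it. Granting it, full multitasking takes $N^{9/4+o(1)}$ units, and $0.828<\kappa_*\le5/6$. If the first bound in (\ref{eq:bounds}) is an equality, then $\kappa_*=2\sqrt2-2$.

\section*{Discussion}

The proposal that compact networks must give up parallel processing has a qualitative part and a quantitative part. In the setting of Corollary~\ref{cor}, the qualitative part says that a network of the size of the minimal basis set has polynomially sublinear capacity. This is equivalent to $\omega>2$. Any proof of it for arbitrary weights would be a superquadratic lower bound for matrix multiplication. The quantitative part, as given by graph models, does not extend to arbitrary weights. Its exponent is that of one particular algorithm, and it is exceeded even when control does nothing more than switch units on and off.

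The results also separate two meanings of sharing. Routing several tasks through one copy of a stimulus restricts parallel processing. Structure shared by the tasks themselves can assist it: with many features, generic tasks cost as much as the graph model predicts, whereas tasks with a common code cost polynomially less. The saving requires units with mixed selectivity, which are common in prefrontal cortex \cite{Rigotti}. In our constructions, tasks use overlapping sets of hidden units and do not interfere. Overlap alone therefore does not imply a limit on capacity.

Four restrictions should be kept in mind. First, the lower bounds concern one hidden layer. With logarithmic depth, a Bene\v{s} network routes every multitask with $O(NF\log N)$ units \cite{Benes}, and we do not determine the cost at intermediate depths. Second, features are real numbers and the error is zero or arbitrarily small. We prove no matching lower bound for a fixed level of crosstalk, or for categorical stimuli read out by a threshold. Third, we count hidden units, and not connections or the work of choosing a control state. Fourth, the best exponents come from algorithms that are advantageous only at very large sizes. Small networks can learn Strassen's algorithm \cite{Elser}, but whether multitask training finds such solutions is an open empirical question.

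\section*{Methods}

\textbf{Tensors and rank.} A tensor is a trilinear form in three groups of variables. Its rank $R(T)$ is the least number of products of three linear forms, one in each group, that sum to $T$. Its border rank $\brk(T)$ is the least $r$ such that $T$ is a limit of complex tensors of rank at most $r$. Border rank is subadditive. It does not increase under linear substitutions within each group of variables, or under taking limits. The product of an $a\times b$ matrix with a $b\times c$ matrix corresponds to the tensor
\[
\langle a,b,c\rangle=\sum_{o=1}^a\sum_{i=1}^b t_{oi}\,z_o\T x_i,\qquad x_i,z_o\in\mathbb C^c .
\]
Its asymptotic rank is $\ark(a,b,c)=\lim_{n\to\infty}R(\langle a^n,b^n,c^n\rangle)^{1/n}$.

\textbf{Results used without proof.} Apart from the numerical bounds (\ref{eq:bounds}), which are special cases of Theorem 1.2 of Ref.~\cite{Amanov}, we use two standard facts \cite{Schonhage,Lotti,Strassen88,BCS}.

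(M1) The function $\omega(\cdot,\cdot,\cdot)$ is the same over $\mathbb Q$, $\mathbb R$ and $\mathbb C$. It is symmetric, convex and homogeneous of degree one. It is nondecreasing and $1$-Lipschitz in each argument. For positive integers $a,b,c$ we have $\ark(a,b,c)=N^{\omega(\log_Na,\,\log_Nb,\,\log_Nc)}$.

(M2) If a sum of $s$ copies of $\langle a,b,c\rangle$ in disjoint variables has border rank at most $r$, then $s\,\ark(a,b,c)\le r$. This is the rectangular form of the asymptotic sum inequality.

\textbf{Linearizing a network.} We may discard units with $v_j=0$. In a given control state, at almost every stimulus $x$, each $\sigma_j$ is then differentiable at $v_j\cdot x$. The Jacobian of (\ref{eq:net}) at such a point is
\begin{equation}\label{eq:jac}
J=\sum_{j=1}^H\sigma_j'(v_j\cdot x)\,u_jv_j\T .
\end{equation}
All these Jacobians lie in the span of the same $H$ matrices of rank at most one. We divide $J$ into $F\times F$ blocks indexed by pairs $(o,i)$. If the state performs a multitask containing $(o,i)$, then block $(o,i)$ equals $\Phi_{oi}$ and the rest of block row $o$ vanishes. With stimulus gating, the stimulus dimensions of a performed multitask are not gated off. Equation (\ref{eq:jac}), with the derivatives taken at the gated stimulus, then still describes the block columns of those dimensions.

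\bigskip
\begin{center}
\textbf{\large Supplemental Materials}
\end{center}
\setcounter{equation}{0}
\renewcommand{\theequation}{S\arabic{equation}}
\renewcommand{\thesection}{S\arabic{section}}

\section{From effective capacity to a large family of multitasks}

We begin with a first-moment estimate, similar to the one used for induced matchings in Ref.~\cite{Alon1}. Suppose that a sequence of networks reaches capacity $N^\kappa$, and put
\[
k=\lfloor\min\{N^\kappa,\tilde\phi_\gamma/2\}\rfloor=N^{\kappa+o(1)} .
\]
Let $Z$ be the number of performed multitasks of size $k$, and let $P$ be the probability that the request contains one. Subsets of performed multitasks are performed, so $2k\le\tilde\phi_\gamma\le k+\gamma P$. Hence $P\ge1/N>2^{-k}$ for large $N$. A given set of $k$ tasks is contained in the request with probability at most $(\gamma/M)^k$. Therefore
\begin{equation}\label{eq:Z}
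Z>\left(\frac{\rho N^2}{2\gamma}\right)^k .
\end{equation}

\emph{Without stimulus gating.} There are at most $(eN/k)^k$ sets of $k$ response dimensions. One of them, $O$, is the response set of more than $(4p)^k$ performed multitasks, where
\begin{equation}\label{eq:p1}
p=\left\lfloor\frac{\rho Nk}{8e\gamma}\right\rfloor=N^{\nu+o(1)} .
\end{equation}
Here we used $\nu\ge\kappa>0$. In this case we put $I=[N]$.

\emph{With stimulus gating and $\mu>0$.} We fix the set of stimulus dimensions as well. There are sets $O$ and $I$ of size $k$ that are the response set and the stimulus set of more than $(4p)^k$ performed multitasks, where
\begin{equation}\label{eq:p2}
p=\left\lfloor\frac{\rho k^2}{8e^2\gamma}\right\rfloor=N^{\mu+o(1)} .
\end{equation}

In both cases we identify $O$ with $[k]$ and regard these multitasks as a family $\mathcal F$ of injections $\tau:[k]\to I$. We restrict each $u_j$ to the response dimensions in $O$ and each $v_j$ to the stimulus dimensions in $I$. By (\ref{eq:jac}), for each $\tau\in\mathcal F$ the span of the $u_jv_j\T$ contains a matrix $J^\tau$ whose blocks $(o,\tau(o))$ are invertible and whose other blocks vanish.

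\section{Finding a multitask with many branches}

\begin{lemma}\label{lem:branch}
Let $N\ge2$ and $p\ge1$, and let $\mathcal F$ be a family of more than $(4p)^k$ injections $[k]\to[N]$. Then there are $\pi\in\mathcal F$, a set $Q\subseteq[k]$ with $|Q|\ge k/(2\log_2N)$, and sets $S_o\subseteq[N]\setminus\{\pi(o)\}$ of size $p$ for $o\in Q$, with the following properties.
\begin{enumerate}
\item[(i)] For each $o\in Q$ and $i\in S_o$, some $\tau_{oi}\in\mathcal F$ agrees with $\pi$ on $1,\dots,o-1$ and has $\tau_{oi}(o)=i$.
\item[(ii)] No $i$ belongs to more than $p+1$ of the sets $S_o$.
\end{enumerate}
\end{lemma}

\begin{proof}
Given $\pi\in\mathcal F$, scan $o=1,\dots,k$ while keeping a counter, initially zero, for each $i\in[N]$. At step $o$, call $i$ \emph{available} if its counter is at most $p$ and some member of $\mathcal F$ begins with $\pi(1),\dots,\pi(o-1),i$. If more than $p$ values are available, call the step \emph{branching}, mark the $p+1$ smallest of them, and add one to their counters. The set of values available at step $o$ depends only on $\pi(1),\dots,\pi(o-1)$.

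Put $s_0=k/(2\log_2N)$. If some $\pi$ has at least $s_0$ branching steps, let $Q$ consist of these steps, and let $S_o$ consist of $p$ values marked at step $o$ other than $\pi(o)$. Both properties then hold.

Suppose instead that every $\pi$ has fewer than $s_0$ branching steps. In each scan, fewer than $s_0$ counters reach $p+1$. Since $\pi$ is injective, there are fewer than $s_0$ steps at which $\pi(o)$ is unavailable. Call a step \emph{special} if it is branching or if $\pi(o)$ is unavailable. Then $\pi$ is determined by the set of special steps, its values at those steps, and the position of $\pi(o)$ among the at most $p$ available values at every other step. Hence $|\mathcal F|\le2^kN^{2s_0}p^k=(4p)^k$, a contradiction.
\end{proof}

We apply the lemma to the family of Section S1. We write $s=|Q|=N^{\kappa+o(1)}$ and $J^{oi}=J^{\tau_{oi}}$, and we let $\Psi_{oi}$ be the invertible block $(o,i)$ of $J^{oi}$.

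\section{Extracting a matrix product from the network}

The first step removes from each $J^{oi}$ all blocks except $\Psi_{oi}$. One rescaling does this for all pairs $(o,i)$ at once.

\begin{lemma}\label{lem:isolate}
The tensor
\begin{equation}\label{eq:T}
T=\sum_{o\in Q}\sum_{i\in S_o}t_{oi}\,z_o\T\Psi_{oi}x_i
\end{equation}
has border rank at most $H$.
\end{lemma}

\begin{proof}
Let $T_0=\sum_{o\in Q}\sum_{i\in S_o}t_{oi}\,z\T J^{oi}x$. Each $J^{oi}$ is a linear combination of the $u_jv_j\T$. Thus $T_0=\sum_{j=1}^H\ell_j(t)(u_j\cdot z)(v_j\cdot x)$ for some linear forms $\ell_j$, and $R(T_0)\le H$.

Number the stimulus dimensions so that $\pi(a)=a$ for all $a\in[k]$. If $i\in S_o$, then $i>o$, because $i\ne o$ and the injection $\tau_{oi}$ has already taken the values $1,\dots,o-1$. Put $w_a=2^{N-a}$ and substitute
\[
z_a\mapsto\varepsilon^{-w_a}z_a,\qquad x_a\mapsto\varepsilon^{w_a}x_a,\qquad t_{oi}\mapsto\varepsilon^{w_o-w_i}t_{oi}.
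\]
The nonzero block in row $a$ of $J^{oi}$ is multiplied by $\varepsilon$ to the power
\[
w_o-w_i-w_a+w_{\tau_{oi}(a)} .
\]
For $a<o$ this equals $w_o-w_i>0$. For $a=o$ it is zero. For $a>o$ it is positive, since $w_i$ and $w_a$ are both at most $w_o/2$. The limit as $\varepsilon\to0$ is therefore $T$.
\end{proof}

The tensor $T$ is not yet a matrix product. The sets $S_o$ vary with $o$, and a single $x_i$ is multiplied by different matrices $\Psi_{oi}$. Both obstacles are removed by the next lemma, which is due to OpenAI \cite[Proposition 3.1]{OpenAI}. For completeness we include the proof, in the form given by Uzna\'nski \cite{Uznanski}.

\begin{lemma}[Separation]\label{lem:sep}
Let $T=\sum_{a=1}^mT_a(x,t_a,z_a)$, where the groups of variables $t_a$ and $z_a$ are disjoint for different $a$. Then
\[
\brk\Big(\sum_{a=1}^m\sum_{c=1}^mT_a(x^a,t_a^c,z_a^c)\Big)\le2m\,\brk(T),
\]
where superscripts denote independent copies of the variables.
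\end{lemma}

\begin{proof}
Let $\zeta$ be a primitive $2m$-th root of unity. For each $\ell=0,\dots,2m-1$, substitute into $T$
\[
x\mapsto\sum_{b=1}^m\zeta^{\ell b}\varepsilon^{b^2}x^b,\qquad
t_a\mapsto\sum_{c=1}^m\zeta^{\ell(c-a)}\varepsilon^{2ac-a^2}t_a^c,\qquad
z_a\mapsto\sum_{d=1}^m\zeta^{-\ell d}\varepsilon^{-2ad}z_a^d,
\]
and average the $2m$ results. Since $|b+c-a-d|<2m$, the term $T_a(x^b,t_a^c,z_a^d)$ survives exactly when $b+c=a+d$. Its power of $\varepsilon$ is then $b^2+2a(c-d)-a^2=(a-b)^2$. As $\varepsilon\to0$, only the terms with $b=a$ and $d=c$ remain.
\end{proof}

\begin{lemma}\label{lem:product}
Suppose that $Q$ is divided into $m$ classes, some possibly empty. Suppose that each $o\in Q$ has a set $P_o\subseteq S_o$ of size $r$, and that the sets $P_o$ within each class are disjoint. Then $2mH\ge s\,\ark(m,r,F)$.
\end{lemma}

\begin{proof}
In (\ref{eq:T}), set $t_{oi}=0$ for $i\notin P_o$, and let $T_a$ collect the terms with $o$ in class $a$. Write $a(o)$ for the class of $o$. By Lemmas~\ref{lem:isolate} and \ref{lem:sep}, the tensor
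\[
\sum_{o\in Q}\ \sum_{c=1}^m\sum_{i\in P_o}t_{oi}^c\,(z_o^c)\T\Psi_{oi}\,x_i^{a(o)}
\]
has border rank at most $2mH$. By disjointness, each vector $x_i^a$ occurs for at most one $o$. We may therefore replace it by $\Psi_{oi}^{-1}x_i^a$. The result is a sum of $s$ copies of $\langle m,r,F\rangle$ in disjoint variables, and (M2) applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Put each $o\in Q$ in a class of its own and take $P_o=S_o$. Lemma~\ref{lem:product} with $m=s$ and $r=p$ gives
\[
H\ge\tfrac12\,\ark(s,p,F).
\]
By (\ref{eq:p1}) and (M1), the right side is $N^{\omega(\kappa,\nu,f)+o(1)}$.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:gate}]
Suppose first that $\mu=0$, so that $h=\kappa+f$. By (\ref{eq:Z}), some multitask of size $k$ is performed. Its Jacobian has rank at least $kF$, so $H\ge kF$.

Now let $\mu>0$. We use a partition argument of Lov\'asz \cite{Lovasz}. Divide $Q$ into $2p$ classes so as to minimize the sum of $|S_o\cap S_{o'}|$ over pairs in the same class. By Lemma~\ref{lem:branch}(ii), each $o$ satisfies $\sum_{o'\ne o}|S_o\cap S_{o'}|\le p^2$. Some class contributes at most $p/2$ to this sum. The class of $o$ does so too, since otherwise moving $o$ would lower the total. Thus at least $\lceil p/2\rceil$ elements of $S_o$ belong to no other set of its class. Lemma~\ref{lem:product} gives
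\[
H\ge\frac{s}{4p}\,\ark\big(2p,\lceil p/2\rceil,F\big).
\]
By (\ref{eq:p2}) and (M1), the right side is $N^{\kappa-\mu+\omega(\mu,\mu,f)+o(1)}$.
\end{proof}

\section{Construction of optimal networks}

In this section $k=\min\{\gamma,\lceil N^\kappa\rceil\}$ and $\Phi_{oi}=D_oE_i$. Each construction declares some tasks \emph{eligible} and some pairs of eligible tasks \emph{clashing}, and performs every set of eligible tasks without a clash. To select such a set, order the requested eligible tasks at random, and keep each one that precedes all those with which it clashes \cite{AlonSpencer}. A task with $Y$ requested clashes is kept with probability $1/(1+Y)$. By convexity, $\mathbb E[1/(1+Y)]\ge1/(1+\mathbb EY)$.

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Let $p=\lceil Nk/\gamma\rceil$, so that $p\le N$ and $p\le2Nk/\gamma$. Let $I$ consist of the $p$ stimulus dimensions of highest degree in $G_{TS}$. Divide the response dimensions into $k$ groups of size at most $2N/k$, and let $a(o)$ be the group of $o$. A task is eligible if its stimulus dimension lies in $I$. Two eligible tasks clash if they have the same stimulus dimension or the same response group.

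There are at least $pM/N$ eligible tasks, so on average at least $k$ are requested. Each clashes with at most $N+2pN/k\le5N^2/\gamma$ others. Given that one task is requested, any other is requested with probability at most $\gamma/M$. Hence $\mathbb EY\le5/\rho$, and the expected number of tasks kept is at least $\rho k/6$.

Let $X$ be the $p\times F$ matrix with rows $(E_ix_i)\T$, $i\in I$. A real decomposition of $\langle k,p,F\rangle$ into $H$ products gives an identity
\begin{equation}\label{eq:alg}
CX=\sum_{j=1}^H\lambda_j(C)\,\xi_j(X)\,W_j
\end{equation}
for all $k\times p$ matrices $C$. Here $\lambda_j$ and $\xi_j$ are linear forms and $W_j$ is a $k\times F$ matrix. Let hidden unit $j$ receive $\xi_j(X)$, which is linear in $x$, and multiply it by the gain $\lambda_j(C)$. Let its weight vector to response dimension $o$ be $D_o$ applied to row $a(o)$ of $W_j$. Then
\[
y_o=D_o\sum_{i\in I}C_{a(o),i}\,E_ix_i .
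\]
Given a set $S$ of eligible tasks without a clash, put $C_{a(o),i}=1$ for $(o,i)\in S$ and set all other entries to zero. This performs $S$, so $\tilde\phi_\gamma\ge\rho k/6$.

It remains to count the units and to replace gains by switches. Fix $\eta>0$. By (M1), for some fixed $n$ there is a rational decomposition of $\langle\lceil n^{\kappa+\eta}\rceil,\lceil n^{\nu+\eta}\rceil,\lceil n^{f+\eta}\rceil\rangle$ into at most $n^{h+4\eta}$ products. Scale it so that the forms $\lambda_j$ have integer coefficients, and take its tensor power of order $\lceil\log_nN\rceil$. For large $N$ this yields (\ref{eq:alg}) with $O_\eta(N^{h+4\eta})$ terms. When $C$ has entries zero and one, every $\lambda_j(C)$ is an integer with $O_\eta(\log N)$ binary digits. Replace each unit by $O_\eta(\log N)$ copies, with output weights multiplied by $\pm1,\pm2,\pm4,\dots$. Every required gain is obtained by switching on a subset of the copies. Letting $\eta\to0$ slowly gives $N^{h+o(1)}$ units.
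\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(c)]
Use (\ref{eq:alg}) for $\langle\gamma,N,F\rangle$ with $I=[N]$. Choose the output weights so that response dimension $o$ adds up the rows of $CX$ with coefficients $1,o,\dots,o^{\gamma-1}$ before applying $D_o$. Then
\[
y_o=D_o\sum_{i=1}^Nq_i(o)E_ix_i,\qquad q_i(o)=\sum_{a=1}^\gamma C_{ai}\,o^{a-1}.
\]
The $q_i$ are arbitrary polynomials of degree less than $\gamma$. Let $S$ be a multitask with at most $\gamma$ tasks. By interpolation we can arrange that, at each response dimension $o$ of $S$, the value $q_i(o)$ is one if $(o,i)\in S$ and zero otherwise. This performs $S$ with $N^{\omega(g,1,f)+o(1)}$ units.

Conversely, the selection in the preceding proof with $k=\gamma$ finds in the request a multitask of expected size at least $\rho\gamma/6$. A network that performs every multitask of at most $\gamma$ tasks therefore reaches capacity $N^g$. Part (a) with $\kappa=g$ gives the matching lower bound.
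\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:gate}]
Let $m=\lceil k^2/\gamma\rceil\le k$ and $b=\lceil k/m\rceil$. Then $bm\ge k$ and $b\le2k/m\le2\gamma/k$. Give each stimulus dimension and each response dimension an independent uniform label in $[b]\times[m]$. A task is eligible if its two labels have the same first coordinate. Two eligible tasks clash if their stimulus labels coincide or their response labels coincide.

For each $\beta\in[b]$, install a copy of (\ref{eq:alg}) for $\langle m,m,F\rangle$. Row $a$ of its matrix $X$ is the sum of $(E_ix_i)\T$ over the stimulus dimensions with label $(\beta,a)$. A response dimension $o$ with label $(\beta,a)$ applies $D_o$ to row $a$ of $CX$. Given a set of eligible tasks without a clash, gate off all stimulus dimensions that it does not use. Each row of each $X$ then holds at most one stimulus, and matrices $C$ of zeros and ones perform the set. Gains are replaced by switches as before. The number of units is $N^{\kappa-\mu+\omega(\mu,\mu,f)+o(1)}$.

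The expected number of requested eligible tasks is $\Lambda=\gamma/b\ge k/2$. Condition on a given task being requested and eligible. Fewer than $2N$ other tasks share a dimension with it, and each of them is eligible with probability $1/b$. Any remaining task is eligible and clashes with it with probability at most $2/(b^2m)\le2/(bk)$. Since $k\le N$,
\[
\mathbb EY\le\frac\gamma M\left(\frac{2N}b+\frac{2M}{bk}\right)\le\frac{4\Lambda}{\rho k}.
\]
The expected number of tasks kept is at least $(1/\Lambda+4/(\rho k))^{-1}\ge\rho k/6$. Some fixed labeling does at least as well as this average.
\end{proof}

\section{Networks restricted to the schoolbook exponent}

\begin{proof}[Proof of Theorem~\ref{thm:school}]
For the upper bound, take the set $I$ and the response groups from the proof of Theorem~\ref{thm:main}(b). For each group $a$ and each $i\in I$, install $F$ units that copy $x_i$. Wire them by $\Phi_{oi}$ to each $o$ in group $a$ with $(o,i)\in G_{TS}$. A set of eligible tasks without a clash is performed by switching on the copy $(a(o),i)$ for each of its tasks. This network has $N^{\kappa+\nu+f+o(1)}$ units and the stated properties.

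For the lower bounds we return to the notation of Sections S1 and S2, with $p$ as in (\ref{eq:p1}). There are $sp=N^{\kappa+\nu+o(1)}$ pairs $(o,i)$ with $o\in Q$ and $i\in S_o$. For each pair, $\Psi_{oi}$ is the only nonzero block in block row $o$ of $J^{oi}$, and the only one in block column $i$.

(i) Fix $i$. The columns in block column $i$ of any $J^{oi}$ are combinations of the vectors $u_j$ of the units that receive input from dimension $i$. The span of these vectors therefore contains the whole $F$-dimensional space of response dimension $o$, for every $o$ with $i\in S_o$. So at least $F\cdot|\{o:i\in S_o\}|$ units receive input from $i$. Summing over $i$ gives $H\ge spF$.

(ii) Every term of (\ref{eq:jac}) is a nonnegative matrix. Let $U_{oi}$ be the set of units whose term in $J^{oi}$ has a nonzero block $(o,i)$. Since $\Psi_{oi}$ has rank $F$, we have $|U_{oi}|\ge F$. No cancellation is possible in block row $o$ or block column $i$. Hence a unit of $U_{oi}$ receives input only from dimension $i$, and among the dimensions in $O$ it projects only to $o$. The sets $U_{oi}$ are therefore disjoint, and $H\ge spF$.

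(iii) The multitasks are performed, so $\Psi_{oi}=\Phi_{oi}$. In (\ref{eq:T}), substitute one vector for all the $x_i$ and one vector for all the $z_o$. By Lemma~\ref{lem:isolate}, the $sp\times F\times F$ tensor with slices $\Phi_{oi}$ has border rank at most $H$. The tensors of this format with border rank at most $H$ form an algebraic variety of dimension at most $H(sp+2F)$. If this is less than $spF^2$, the real points of the variety have measure zero. For each task graph and each $F$, there are finitely many sets of pairs and finitely many such values of $H$. Outside a null set of families $(\Phi_{oi})$, we therefore have
\[
H\ge\frac{spF^2}{sp+2F}.
\]
When $f\ge\kappa+\nu$, the right side is $N^{\kappa+\nu+f+o(1)}$.
\end{proof}

\section{Logistic units and arbitrarily small error}

Say that a collection of multitasks, closed under subsets, is \emph{approximable with $H$ units} if the following holds. For every $\delta>0$, one network with $H$ hidden units performs each member of the collection with error at most $\delta$ on all stimuli. Define $\tilde\phi_\gamma$ from this collection as before.

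Theorem~\ref{thm:main}(a) holds for approximable collections. Fix a smooth probability density $\psi$ supported in the interior of the stimulus cube. By (\ref{eq:jac}), the averaged Jacobian
\[
\int J(x)\,\psi(x)\,dx=-\int y(x)\,\nabla\psi(x)\T dx
\]
lies in the span of the $u_jv_j\T$. The right side shows that its served block rows are within $O(\delta)$ of their error-free values. Define the tensor $T_0$ of Lemma~\ref{lem:isolate} from those error-free values. It is then a limit of tensors of rank at most $H$, so $\brk(T_0)\le H$. The remainder of the proof uses nothing more.

The size in Theorem~\ref{thm:main}(b) is attained, in the same sense, by logistic units with additive input from a task layer. Let $\sigma$ be the logistic function and fix $\theta$ with $\sigma''(\theta)\ne0$. Four units approximate a product \cite{Lin}:
\[
\sum_{\pm}\Big[\sigma\big(\theta\pm\varepsilon(\xi+\lambda)\big)-\sigma\big(\theta\pm\varepsilon(\xi-\lambda)\big)\Big]=4\sigma''(\theta)\,\varepsilon^2\xi\lambda+O(\varepsilon^4).
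\]
Apply this to each term of (\ref{eq:alg}), divide the output weights by $4\sigma''(\theta)\varepsilon^2$, and let $\varepsilon\to0$. The matrix $C$, and hence each $\lambda_j(C)$, is a sum of fixed contributions from the tasks being executed. It can therefore be supplied by a layer with one unit per task and fixed weights, as in Ref.~\cite{Petri}.

\begin{thebibliography}{99}

\bibitem{Feng} S. F. Feng, M. Schwemmer, S. J. Gershman and J. D. Cohen, Multitasking versus multiplexing: toward a normative account of limitations in the simultaneous execution of control-demanding behaviors, Cogn. Affect. Behav. Neurosci. \textbf{14}, 129 (2014).

\bibitem{Musslick} S. Musslick et al., Multitasking capability versus learning efficiency in neural network architectures, in \emph{Proc. 39th Annual Meeting of the Cognitive Science Society} (2017).

\bibitem{Petri} G. Petri, S. Musslick, B. Dey, K. \"Ozcimder, D. Turner, N. K. Ahmed, T. L. Willke and J. D. Cohen, Topological limits to parallel processing capability of network architectures, arXiv:1708.03263.

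\bibitem{Alon1} N. Alon et al., A graph-theoretic approach to multitasking, arXiv:1611.02400.

\bibitem{Alon2} N. Alon et al., Multitasking capacity: hardness results and improved constructions, arXiv:1809.02835.

\bibitem{Memisevic} R. Memisevic and G. E. Hinton, Learning to represent spatial transformations with factored higher-order Boltzmann machines, Neural Comput. \textbf{22}, 1473 (2010).

\bibitem{Strassen69} V. Strassen, Gaussian elimination is not optimal, Numer. Math. \textbf{13}, 354 (1969).

\bibitem{Elser} V. Elser, A network that learns Strassen multiplication, arXiv:1601.07227.

\bibitem{Rankov} B. Rankov and A. Wittneben, Spectral efficient protocols for half-duplex fading relay channels, IEEE J. Sel. Areas Commun. \textbf{25}, 379 (2007).

\bibitem{OpenAI} OpenAI, An upper bound of 9/4 for the matrix multiplication exponent, preprint (2 October 2026), github.com/openai/math.

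\bibitem{Li} B. Li, Semidirect sums of tensors and the matrix multiplication exponent, arXiv:2611.04175.

\bibitem{Schonhage} A. Sch\"onhage, Partial and total matrix multiplication, SIAM J. Comput. \textbf{10}, 434 (1981).

\bibitem{CohnUmans} H. Cohn and C. Umans, Fast matrix multiplication using coherent configurations, in \emph{Proc. 24th ACM-SIAM Symposium on Discrete Algorithms} (2013).

\bibitem{Saxe} A. M. Saxe, S. Sodhani and S. Lewallen, The neural race reduction: dynamics of abstraction in gated networks, arXiv:2207.10430.

\bibitem{Uznanski} P. Uzna\'nski, Rectangular matrix multiplication from polynomial products, arXiv:2610.10494.

\bibitem{Amanov} A. Amanov, M. van den Berg and J. Zuiddam, Multiplying matrices via polynomials: exposition and barriers, arXiv:2610.30054.

\bibitem{OpenAILower} OpenAI, The matrix multiplication exponent is nine fourths, preprint (24 November 2026), as cited in arXiv:2612.27091.

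\bibitem{Rigotti} M. Rigotti et al., The importance of mixed selectivity in complex cognitive tasks, Nature \textbf{497}, 585 (2013).

\bibitem{Benes} V. E. Bene\v{s}, \emph{Mathematical Theory of Connecting Networks and Telephone Traffic} (Academic Press, 1965).

\bibitem{Lotti} G. Lotti and F. Romani, On the asymptotic complexity of rectangular matrix multiplication, Theor. Comput. Sci. \textbf{23}, 171 (1983).

\bibitem{Strassen88} V. Strassen, The asymptotic spectrum of tensors, J. Reine Angew. Math. \textbf{384}, 102 (1988).

\bibitem{BCS} P. B\"urgisser, M. Clausen and M. A. Shokrollahi, \emph{Algebraic Complexity Theory} (Springer, 1997).

\bibitem{Lovasz} L. Lov\'asz, On decomposition of graphs, Studia Sci. Math. Hungar. \textbf{1}, 237 (1966).

\bibitem{AlonSpencer} N. Alon and J. H. Spencer, \emph{The Probabilistic Method}, 4th ed. (Wiley, 2016).

\bibitem{Lin} H. W. Lin, M. Tegmark and D. Rolnick, Why does deep and cheap learning work so well?, J. Stat. Phys. \textbf{168}, 1223 (2017).

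\end{thebibliography}

\end{document}
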